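# Sharp Bounds on the Risk Amplification of the TOWER Method and of Iterated Empirical Wiener Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**—The TOWER method corrects a preliminary estimate, the predictor, by iterating the empirical Wiener filter to its fixed point on the same data. We determine how much this can increase the risk, for Gaussian white noise of known variance and up to a term controlled by the oracle risk. Let $\rho$ be the risk of the predictor per coefficient, in units of the noise variance, and let $\ell=2\log(1/\rho)$. As $\rho\to0$, the worst amplification is asymptotic to an explicit constant times $\ell^{2-2^{1-m}}$ after $m$ steps, and to $\ell^2$ at the fixed point. Restricting to posterior means saves a factor of exact order $\log\ell$. For nonexpansive predictors, the sharp constant after $m$ steps is $(2^{m+1})!/2$, which is $12$ for one step, but the order $\ell^2$ returns at the fixed point. The amplification is bounded for affine predictors and for hard thresholding with fixed thresholds in any orthonormal basis. We also prove convergence of the Hard-, Soft-, and Neigh-TOWER methods with universal thresholds.

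**Index Terms**—Convergence rate, denoising, empirical Wiener filter, mutual coherence, oracle inequality, thresholding, TOWER, wavelets.

## I. INTRODUCTION

The best diagonal filter for a noisy signal depends on the signal itself. A common remedy is to build the filter from a preliminary estimate and apply it to the original data. One such step is the WienerChop method [2], [3], and the same step forms the second stage of BM3D [4]. The step can also be repeated [5]. Its limit is the TOWER method, described in Amato and Jin [1]. In all these methods the preliminary estimate, called the predictor, is computed from the very data that are then filtered.

Risk results are available for particular predictors. Amato and Jin proved that TOWER attains the optimal Sobolev rate when the predictor is wavelet regularization. They also tested hard, soft, and neigh–coeff thresholding as predictors, and left convergence open in those cases. Weiss and Nadler [6] analyzed the limit started from the raw data. Weiss [7] recently obtained low and high SNR expansions for a rule that coincides with Hard-TOWER. The iteration is also the orthogonal-design case of broken adaptive ridge regression, whose oracle property was proved for a ridge start [8]. We know of no result, even for one step, that compares the risk after the correction with the risk before it for a general predictor.

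In this paper we ask: *by what factor can the correction multiply the risk of its predictor?* We assume Gaussian white noise of known variance, and look for the smallest $\Lambda$ such that
$$
\sqrt{\text{corrected risk}}\le\sqrt{\Lambda\rho}+\text{const}\cdot\sqrt{\text{oracle risk}}
$$
for every signal at which the predictor has normalized risk at most $\rho\le1/2$. Table I gives the answer. None of the bounds depends on the sample size.

**TABLE I.** Worst amplification $\Lambda$ as $\rho\to0$. Here $\ell=2\log(1/\rho)$, $a=2-2^{1-m}$, and $c_m$ is given in (4).

| Predictors | $m$ steps | TOWER |
|---|---|---|
| All | $\sim c_m^2\ell^a$ | $\sim\ell^2$ |
| Posterior means | $\asymp\ell^a/\log\ell$ | $\asymp\ell^2/\log\ell$ |
| Nonexpansive | $(2^{m+1})!/2$ | $\asymp\ell^2$ |
| Coordinatewise in a basis of coherence $\kappa$ | $O(1+(\kappa^2\ell)^a)$ | $O(1+\kappa^4\ell^2)$ |
| Affine, or fixed hard thresholds in any orthonormal basis | $O(1)$ | $O(1)$ |

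Thus the theorem of [1] does not extend to all rate-optimal predictors: TOWER can lose a factor $\log^2N$ on Sobolev balls, even from a soft-thresholding predictor. By contrast, one Wiener step costs at most a constant after any denoiser defined by a fixed convex penalty. The last row gives the same guarantee for WienerChop.

Section II fixes the notation. Section III gives the results in Table I, with two proofs deferred to the Appendix. Section IV treats the thresholding predictors of [1], and Section V concludes.

## II. BACKGROUND AND NOTATIONS

Suppose that $N$ samples of a function are observed with independent $N(0,\sigma^2)$ errors, where $\sigma$ is known. After an orthogonal wavelet transform and division by $\sigma$, the data are
$$
Y_k=\theta_k+z_k,\qquad1\le k\le N,
$$
with independent standard normal $z_k$. A predictor is any measurable map $P:\mathbb R^N\to\mathbb R^N$. We put
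$$
R(P,\theta)=\frac1N\sum_kE(P_k(Y)-\theta_k)^2,\qquad\Omega(\theta)=\frac1N\sum_k\min(\theta_k^2,1),\tag{1}
$$
and often omit $\theta$. The $L_2$ risk of [1] is $\sigma^2R$. The oracle risk $\Omega$ is within a factor two of the risk of the ideal filter $\theta_k^2Y_k/(1+\theta_k^2)$; see [9].

Substituting the current estimate into the ideal filter gives the iteration
$$
h_0(x,y)=x,\qquad h_{m+1}(x,y)=\frac{h_m(x,y)^2}{1+h_m(x,y)^2}\,y.\tag{2}
$$
For $|y|>2$ let $Q^\pm(y)=(|y|\pm\sqrt{y^2-4})/2$, so that $Q^+Q^-=1$ and $Q^++Q^-=|y|$. The TOWER rule is
$$
h_\infty(x,y)=\begin{cases}\operatorname{sgn}(y)\,Q^+(y),&|y|>2\text{ and }|x|>Q^-(y),\\0,&\text{otherwise.}\end{cases}\tag{3}
$$
It is the limit of (2), apart from boundary cases. For $1\le m\le\infty$ the corrected estimator is $(T_mP)_k=h_m(P_k(Y),Y_k)$. For these $m$, the value $h_m(x,y)$ lies between $0$ and $y$, and $|h_m|$ is a nondecreasing function of $|x|$ and of $|y|$.

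A term $\Omega$ is unavoidable. If $z_k\operatorname{sgn}\theta_k<-1$, the corrected coefficient errs by at least $\min(|\theta_k|,1)$. Hence $R(T_mP)\ge\Omega/7$ for every predictor.

Throughout the paper,
$$
\gamma=2^{-m},\qquad a=2-2\gamma\in[1,2],\qquad c_m=\gamma^\gamma(1-\gamma)^{1-\gamma}\in[\tfrac12,1],\tag{4}
$$
with $a=2$ and $c_\infty=1$ when $m=\infty$. We write $d_k=P_k(Y)-\theta_k$ and $Z_k=1+|z_k|$. The number $\rho\in(0,1/2]$ is any upper bound for $R(P,\theta)$, and $\ell=2\log(1/\rho)$.

The standard normal density and tail are $\varphi$ and $\bar\Phi$, a scalar $z$ is standard normal, and $\|X\|_2=(EX^2)^{1/2}$. The letters $C$ and $c$ without subscripts denote positive absolute constants.

## III. RISK AMPLIFICATION OF THE TOWER METHOD

We begin with the scalar iteration.

**Lemma 1:** For $1\le m\le\infty$ and all real $x,y$,
$$
|h_m(x,y)|\le c_m|y|^a|x|,\tag{5}
$$
$$
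|h_m(x,y)|\le|y|\min\{1,(|y|^{a-1}x)^2\},\tag{6}
$$
$$
|h_m(x,y)-y|\le2+2|x-y|.\tag{7}
$$
Moreover, for fixed $m$ and large $t$ there is $x_t\in[1/t,1]$, continuous in $t$, such that $h_m(x_t,t)\sim c_mt^ax_t$ as $t\to\infty$.

**Proof:** Let $y\ne0$, and first let $m$ be finite. From $|yh_{j+1}|\le|yh_j|^2$ we get $|yh_j|\le|xy|^{2^j}$. For $j=m$ this reads $|h_m|\le|y|(|y|^{a-1}|x|)^{2^m}$, which together with $|h_m|\le|y|$ gives (6). For $v\ge0$ we have $v^2/(1+v^2)\le c_mv^{2\gamma}$. Applying this to $v=|h_{m-1}|\le|y|^{-1}|xy|^{2^{m-1}}$ gives (5). For $m=\infty$, both bounds hold because $h_\infty\ne0$ forces $|x|>Q^-\ge1/|y|$.

If $|y|\le2$ or $|x|<|y|/2$, then (7) follows from $|h_m-y|\le|y|$. Otherwise $|h_1-y|\le|y|/(1+y^2/4)\le1$, so $|h_1|\ge|y|/2$. Induction gives $|h_m-y|\le1$. In this case also $|h_\infty-y|=Q^-\le1$.

For the last claim with $m$ finite, put $v^2=(1-\gamma)/\gamma$ and $x_t=t^{-1}(vt)^{2\gamma}$. By induction,
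$$
h_j(x_t,t)\sim t^{-1}(vt)^{2^{j+1}\gamma},\qquad0\le j\le m-1,
$$
since this quantity tends to zero for $j\le m-2$. Thus $h_{m-1}\to v$ and $h_m\sim(1-\gamma)t=c_mt^ax_t$. For $m=\infty$ take $x_t=(1+1/t)Q^-(t)$. ∎

**Lemma 2:** For every predictor and $1\le m\le\infty$,
$$
R(T_mP)^{1/2}\le\min(D,D')^{1/2}+2R(P)^{1/2}+C\,\Omega^{1/2},
$$
where
$$
D=\frac1N\sum_kE\min\{c_m^2Z_k^{2a}d_k^2,\;Z_k^2\},\qquad D'=\frac4N\sum_kE\,Z_k^2\min\{1,(Z_k^{a-1}d_k)^4\}.
$$

**Proof:** Write $T_k=(T_mP)_k$. By (7),
$$
|T_k-\theta_k|\le2+3|z_k|+2|d_k|,\qquad\|T_k-\theta_k\|_2\le2\|d_k\|_2+5.\tag{8}
$$
We use this when $|\theta_k|>1$. When $|\theta_k|\le1$, we have $|Y_k|\le Z_k$ and $|P_k|\le|d_k|+|\theta_k|$. Then (5) and (6) give, respectively,
$$
|T_k|\le\min\{c_mZ_k^a|d_k|,Z_k\}+Z_k^2|\theta_k|,
$$
$$
|T_k|\le2Z_k\min\{1,(Z_k^{a-1}d_k)^2\}+2Z_k^3|\theta_k|.
$$
Minkowski's inequality completes the proof. ∎

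**Theorem 1:** Let $1\le m\le\infty$.

i) For every predictor and every $\theta$ with $R(P,\theta)\le\rho\le1/2$,
$$
R(T_mP)^{1/2}\le(1+C\ell^{-1/2})\,c_m\ell^{a/2}\rho^{1/2}+C\,\Omega^{1/2}.
$$

ii) For every $N$ there are predictors with $R(P,0)=\rho\to0$ and $R(T_mP,0)\sim c_m^2\ell^a\rho$.

**Proof:** i) Put $t=\sqrt\ell>1$, so that $e^{-t^2/2}=\rho$. Splitting according to whether $|z_k|\le t$ gives
$$
D\le c_m^2(1+t)^{2a}\rho+E(1+|z|)^2\mathbf 1\{|z|>t\}\le c_m^2(1+t)^{2a}\rho+Ct\rho.
$$
Since $a\ge1$ and $c_m\ge1/2$, the claim follows from Lemma 2.

ii) Take $P_k=x_t\mathbf 1\{|Y_k|>t\}$. Then $\rho=2\bar\Phi(t)x_t^2$ and $\ell\sim t^2$. By monotonicity,
$$
R(T_mP,0)\ge2\bar\Phi(t)h_m(x_t,t)^2\sim c_m^2\ell^a\rho.
$$
Part i) gives the matching upper bound. ∎

The extremal predictor has a jump. For finite $m$, a Lipschitz condition removes the logarithm altogether. The reason is the following Gaussian inequality.

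**Lemma 3:** Let $g:\mathbb R\to\mathbb R$ be $L$-Lipschitz with $L\ge1$, and let $s=|g|/\sqrt{1+g^2}$. For every integer $K\ge4$,
$$
E\,|z|^{K-2}s(z)^K\le\tfrac12K!\,L^{K-2}\,E\,g(z)^2.
$$

**Proof:** We have $|s'|\le L(1-s^2)^{3/2}\le L(1-s^2)$ almost everywhere, and $g^2\ge s^2+s^4$. Put $I_n=E|z|^{n-2}s^n$ and $J_n=E|z|^{n-4}s^n$. We use Stein's identity $Ez\psi(z)=E\psi'(z)$ [10].

For $n\ge4$, the choice $\psi=\operatorname{sgn}(z)|z|^{n-3}s^n$ gives
$$
I_n\le(n-3)J_n+nL(I_{n-1}-J_{n+1}).
$$
Therefore $I_n+J_{n+1}\le nL(I_{n-1}+J_n)$, and by iteration
$$
I_K\le\tfrac16K!\,L^{K-3}(I_3+J_4).\tag{9}
$$
Now take $\psi=\operatorname{sgn}(z)(1-q)s^3$ with $q=e^{-z^2/2}$. This gives
$$
I_3\le E\left[2|z|qs^3+3L(1-q)s^2\right].
$$
Since $2|z|qs^3\le qs^2+z^2qs^4\le qs^2+s^4$, we obtain
$$
I_3+J_4\le3L\,Es^2+2Es^4\le3L\,Eg^2.
$$
Substitute this in (9). ∎

Let $S_t(y)=\operatorname{sgn}(y)(|y|-t)_+$ denote soft thresholding, applied coordinatewise to vectors.

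**Lemma 4:** Let $L>0$, $0\le m<\infty$, and $K=2^{m+1}$. As $t\to\infty$,
$$
E\,h_m(LS_t(z),z)^2\sim2K!\,L^K\frac{\varphi(t)}{t^3},\qquad E\,h_\infty(S_t(z),z)^2\sim\frac2e\,t\varphi(t).
$$

**Proof:** By symmetry it suffices to integrate over $z=t+u/t$ with $u>0$. There
$$
\varphi(z)\,dz=t^{-1}\varphi(t)\,e^{-u-u^2/(2t^2)}\,du.
$$
By (2), $th_m\to(Lu)^{2^m}$, and $th_m\le(Lu(1+u))^{2^m}$ for $t\ge1$. Since $tQ^-(z)\to1$, we also have $h_\infty/t\to\mathbf 1\{u>1\}$ for $u\ne1$, with $h_\infty/t\le1+u$. Apply dominated convergence. ∎

We call $P$ *$L$-regular* if, for each $k$, the map $Y_k\mapsto P_k(Y)$ is $L$-Lipschitz when the other coordinates are fixed. Every nonexpansive map is $1$-regular. This includes the minimizer of $\frac12\|Y-x\|^2+\Psi(x)$ for any fixed proper closed convex function $\Psi$ [11]. Examples are total variation denoising, isotonic regression, and soft thresholding in any orthonormal basis.

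**Theorem 2:**

i) Let $1\le m<\infty$, $K=2^{m+1}$, and $L\ge1$. For every $L$-regular predictor and every $\theta$,
$$
R(T_mP)^{1/2}\le\left(\tfrac12K!\,L^{K-2}R(P)\right)^{1/2}+C_{m,L}\,\Omega^{1/2}.
$$
The constant $\frac12K!L^{K-2}$ cannot be reduced, even among $L$-Lipschitz maps. In particular, every nonexpansive predictor satisfies
$$
R(T_1P)^{1/2}\le(12R(P))^{1/2}+6\,\Omega^{1/2}.
$$

ii) No such bound holds for $m=\infty$. With $\rho=R(S_t,0)$ and $t\to\infty$,
$$
R(T_\infty S_t,0)\sim\ell^2\rho/(2e).
$$

**Proof:** Put $A^2=\frac12K!L^{K-2}$, so that $A>2$. Coordinates with $|\theta_k|>1$ are covered by (8).

Let $|\theta_k|\le1$, and put $n=2^m$ and $s=|P_k|/\sqrt{1+P_k^2}$. We have $|Y_kh_1|=(Y_ks)^2$, and each further step at most squares this product. Hence
$$
|T_k|\le|Y_k|^{n-1}s^n\le|z_k|^{n-1}s^n+(n-1)Z_k^{n-2}|\theta_k|.
$$
Apply Lemma 3 conditionally on the other coordinates. The first term on the right then has $L_2$ norm at most $A\|P_k\|_2\le A\|d_k\|_2+A|\theta_k|$. Therefore
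$$
\|T_k-\theta_k\|_2\le A\|d_k\|_2+\left(A+1+(n-1)\|Z_k^{n-2}\|_2\right)|\theta_k|.
$$
Minkowski's inequality proves the bound. For $m=L=1$ the last coefficient is $\sqrt{12}+2<6$.

By Lemma 4, the predictor $P=LS_t$ satisfies $R(T_mP,0)/R(P,0)\to A^2$. The same lemma gives $R(T_\infty S_t,0)/R(S_t,0)\sim t^4/(2e)$ and $\ell\sim t^2$. ∎

One might expect statistical optimality of the predictor to give similar protection. It gives very little. By a *posterior mean* we mean the Bayes estimator of a proper or improper prior on $\mathbb R^N$ whose marginal density is finite everywhere. Every admissible estimator of $\theta\in\mathbb R^N$ agrees almost everywhere with a posterior mean [12].

**Theorem 3:** Let $1\le m\le\infty$. If $P$ is a posterior mean and $R(P,\theta)\le\rho\le1/2$, then
$$
R(T_mP)\le C\,\frac{\ell^a}{\log\ell}\,\rho+C\,\Omega.
$$
Conversely, there are products of two-point priors with $R(P,0)=\rho\to0$ and $R(T_mP,0)\ge c\,\ell^a\rho/\log\ell$.

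Finally, we let the predictor work in another basis, as in [2]. Let $U=(u_{ki})$ be a fixed orthogonal matrix with coherence $\kappa=\max|u_{ki}|$. We call $P$ *coordinatewise in $U$* if $P(Y)=U\eta(U^{\mathsf T}Y)$, where $\eta$ applies a fixed measurable function $\eta_i$ to the $i$th coordinate.

**Theorem 4:** Let $1\le m\le\infty$.

i) If $P$ is coordinatewise in $U$ and $R(P,\theta)\le\rho\le1/2$, then
$$
R(T_mP)\le C\left(1+(\kappa^2\ell)^a\right)\rho+C\,\Omega.
$$
For block-diagonal Hadamard matrices, this order is attained at $\theta=0$ as $\kappa^2\ell\to\infty$.

ii) If $P$ is affine, or is hard thresholding in any orthonormal basis with any nonrandom thresholds, then
$$
R(T_mP)\le C\,(R(P)+\Omega).
$$

Thus coherence $O(\ell^{-1/2})$ is enough to keep the amplification bounded for every coordinatewise predictor. This supports the use of two different bases in [2]. Theorems 3 and 4 are proved in the Appendix.

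## IV. APPLICATION TO THRESHOLDING PREDICTORS

For predictors that use only a few coefficients at a time, any large loss is already visible on pure noise.

**Theorem 5:** Suppose that $P_k$ depends only on $(Y_i)_{i\in I_k}$, where $k\in I_k$, and that each index lies in at most $b$ of the sets $I_k$. Then, for $1\le m\le\infty$,
$$
R(T_mP,\theta)^{1/2}\le2R(P,\theta)^{1/2}+5(b\,\Omega(\theta))^{1/2}+R(T_mP,0)^{1/2}.
$$

**Proof:** Fix $k$, let $I=I_k$, and let $\beta$ be the Euclidean norm of $\theta_I$. If $\beta>1$, we use (8).

If $\beta\le1$, let $p_s$ be the density of $N(s\theta_I,\mathrm{Id})$. Then $\partial_s\sqrt{p_s}=\frac12\langle\theta_I,y-s\theta_I\rangle\sqrt{p_s}$, and so
$$
\left(\int y_k^2(\sqrt{p_1}-\sqrt{p_0})^2\right)^{1/2}\le\tfrac12\sup_{0\le s\le1}\|(z_k+s\theta_k)\langle\theta_I,z_I\rangle\|_2\le\tfrac{\sqrt3+1}2\,\beta.
$$
Hence every statistic $X=X(Y_I)$ with $|X|\le|Y_k|$ satisfies
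$$
\left(E_\theta(X-\theta_k)^2\right)^{1/2}\le(E_0X^2)^{1/2}+3\beta.\tag{10}
$$
Apply this to $X=(T_mP)_k$. Since $\sum_k\min(\|\theta_{I_k}\|^2,1)\le bN\Omega$, Minkowski's inequality gives the result. ∎

A set $\Theta$ is *solid and orthosymmetric* if $\theta\in\Theta$ and $|\theta_k'|\le|\theta_k|$ for all $k$ imply $\theta'\in\Theta$. Sobolev and Besov balls of wavelet coefficients have this property. Write $R^*(P)=\sup_\Theta R(P,\theta)$. The hyperrectangle argument of [13] gives, for every estimator $P$,
$$
\sup_\Theta\Omega\le7R^*(P).\tag{11}
$$
Indeed, give the numbers $\min(|\theta_k|,1)$ independent random signs. Any estimator then fails to identify a given sign with probability at least $\bar\Phi(1)>1/7$.

The neigh–coeff predictor [14] is $P_k=(1-2\log N/\Sigma_k)_+Y_k$. Here $\Sigma_k$ is the sum of the squares of $Y_k$ and its two neighbors in the same scale, taken periodically.

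**Corollary 1:** Let $\Theta$ be solid and orthosymmetric, $N\ge2$, and $1\le m\le\infty$.

i) The predictors of Theorem 4 ii) satisfy $R^*(T_mP)\le CR^*(P)$. For $m=1$, so do all nonexpansive predictors.

ii) Let $P$ be soft thresholding at $\sqrt{2\log N}$, or neigh–coeff thresholding, with $n_0$ coarse coefficients left unchanged. Then
$$
R^*(T_mP)\le CR^*(P)+C\,\frac{n_0+\log^{3/2}N}N.
$$

**Proof:** Part i) follows from (11) and Theorems 2 and 4. For ii), use (11) and Theorem 5 with $b=3$. Outside the coarse coefficients, $(T_mP)_k$ vanishes unless $\Sigma_k>2\log N$. At $\theta=0$, its second moment is therefore at most
$$
E\,z_1^2\mathbf 1\{z_1^2+z_2^2+z_3^2>2\log N\}=\Pr(\chi_5^2>2\log N)\le CN^{-1}\log^{3/2}N.\qquad∎
$$

For bounded $n_0$, the last term is negligible compared with every rate $N^{-2p/(2p+1)}$. Hard-, Soft-, and Neigh-TOWER therefore converge at least as fast as their predictors on Sobolev and Besov balls. This answers the convergence question of [1] for known variance and universal thresholds. Better predictors can fare worse.

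**Corollary 2:** Fix $p,B>0$ and $1\le m\le\infty$. Let $\Theta=\{\theta:\sum_kk^{2p}\theta_k^2\le NB^2\}$ and $v_N=N^{-2p/(2p+1)}$. If $R^*(P)=O(v_N)$, then $R^*(T_mP)=O(v_N\log^aN)$. Some predictors with $R^*(P)=O(v_N)$ attain this order. For $m=\infty$, one of them is soft thresholding of the fine coefficients.

**Proof:** The upper bound follows from Theorem 1 and (11).

For the lower bound, let $\eta$ be the rule in Theorem 1 ii), or $S_t$ if $m=\infty$. By continuity, for large $N$ we can choose $t$ so that $E\eta(z)^2=v_N$. Put $P_k=Y_k$ for $k\le\lceil Nv_N\rceil$, and $P_k=\eta(Y_k)$ otherwise. Since $|\eta(y)|\le|y|$, we have
$$
\|\eta(Y_k)-\theta_k\|_2\le\sqrt{v_N}+3|\theta_k|.
$$
This is (10) when $|\theta_k|\le1$, and is immediate otherwise. Hence $R^*(P)=O(v_N)$. On the other hand, $R(T_mP,0)$ is at least of order $v_N\log^aN$, by Theorem 1 ii) or Theorem 2 ii). ∎

The last result shows the loss for the *best* soft threshold on a sparse signal. One step reduces the risk to the order of the oracle risk, and further steps undo the gain.

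**Theorem 6:** Suppose that a fraction $\varepsilon=\varepsilon_N>0$ of the coefficients is nonzero, with $\varepsilon\to0$. Let $\lambda=\sqrt{2\log(1/\varepsilon)}$, and suppose that every nonzero coefficient has modulus at least $2\lambda$. Let $t\in[0,\infty]$ minimize $R(S_t,\theta)$. Then, for each fixed $1\le m<\infty$,
$$
R(S_t)\sim\lambda^2\varepsilon,\qquad R(T_mS_t)\sim\left(1+(2^{m+1})!\right)\varepsilon,\qquad R(T_\infty S_t)\sim\lambda^4\varepsilon/e.
$$

**Proof:** Let $r(t,\mu)=E(S_t(\mu+z)-\mu)^2$. Since $S_t$ is nonexpansive, $|\sqrt{r(t,\mu)}-\min(t,|\mu|)|\le1$. By Lemma 4, $r(t,0)\sim4\varphi(t)/t^3$ as $t\to\infty$. Thus
$$
R(S_t)\le R(S_\lambda)\sim\lambda^2\varepsilon.
$$
The nonzero coefficients then force $t\le(1+o(1))\lambda$, and the zero coefficients force $t\ge(1-o(1))\lambda$. Hence $t\sim\lambda$, and the first claim follows.

Next,
$$
\partial_tr(t,\mu)=2E(t-z)\mathbf 1\{z>t-\mu\}+2E(t+z)\mathbf 1\{z<-t-\mu\}.
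$$
This is asymptotic to $-4\varphi(t)/t^2$ at $\mu=0$, and to $2t$ uniformly for $|\mu|\ge2\lambda$. Stationarity of $t$ therefore gives $2\varphi(t)\sim\varepsilon t^3$. By Lemma 4, the zero coefficients contribute asymptotically $(2^{m+1})!\,\varepsilon$ for finite $m$, and $\lambda^4\varepsilon/e$ for $m=\infty$.

It remains to show that the risk of each nonzero coefficient tends uniformly to one. On the event $|z_k|\le\lambda/4$ we have $|Y_k|\ge7\lambda/4$ and, for large $N$, $|P_k|\ge|Y_k|/3$. The argument for (7) then gives $|T_k-Y_k|\le9/|Y_k|$ for all $1\le m\le\infty$. Off this event, (8) bounds the error by $2+5|z_k|+2t$, and the contribution to the risk tends to zero. ∎

This does not conflict with the experiments in [1], where the threshold was optimized *after* the correction. It shows that the optimal threshold of the predictor cannot in general be reused.

## V. CONCLUSIONS

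The TOWER correction can multiply the risk of its predictor by $(4+o(1))\log^2(1/\rho)$ and, apart from the oracle term, by no more. Posterior means save only a factor of order $\log\log(1/\rho)$. Lipschitz continuity gives a constant bound for any fixed number of steps, but not for the limit. The sharp constants for nonexpansive predictors are $12$ for one step and $20160$ for two, which favors stopping after the first.

The loss at the fixed point arises because $Q^-$ is of order $1/|Y_k|$. A very small predicted coefficient can therefore restore a large noise value. If one selects whichever of $0$ and $h_\infty(Y_k,Y_k)$ is nearer to $P_k$, the triangle inequality bounds the error by $2|d_k|+\min(|\theta_k|,2+|z_k|)$. The root risk of this variant is at most $2R(P)^{1/2}+3\Omega^{1/2}$ for every predictor.

We have not treated a corrector that uses an estimated variance, or a data-dependent transform such as the grouping in BM3D.

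## APPENDIX

### A. Proof of Theorem 3

Fix $k$ and condition on the other coordinates. As a function of $z=z_k$, the error $d_k$ has the form
$$
d(z)=\frac{G'(z)}{G(z)},\qquad G(z)=\int e^{\mu z}\,\nu(d\mu)<\infty.
$$
Here $\nu$ is the posterior law at $z=0$ of the $k$th parameter minus $\theta_k$. In particular, $d$ is continuous and nondecreasing. Let $r=Ed(z)^2$ be the conditional risk. By monotonicity,
$$
|d|\le C\sqrt r\ \text{ on }[-1,1],\qquad d\ge-C\sqrt r\ \text{ on }[0,\infty).\tag{12}
$$

*Step 1.* We show that the error cannot concentrate on a short interval. Precisely, there is an absolute constant $y_0>2$ such that
$$
y\ge y_0,\quad y^{-2}\le d(y)\le y^{1/2}\quad\Longrightarrow\quad d(y)^2\varphi(y)\le C\,\frac{ry}{\log y}.\tag{13}
$$
Put $w=\log y/(10y)$. We must prove $r\ge cw\,d(y)^2\varphi(y)$. This is clear if $r>e^{-y^2/4}$. If $d(y+w)\ge1/w$, then for large $y$,
$$
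r\ge w^{-2}\bar\Phi(y+w)\ge cw^{-2}y^{-11/10}\varphi(y)\ge wy\varphi(y),
$$
which also suffices. We may therefore assume $r\le e^{-y^2/4}$ and $d(y+w)<1/w$.

Since $G(0)=1$, (12) gives $G\ge1/2$ on $[0,y+1]$, and
$$
\int\mu^2\,d\nu\le G(1)+G(-1)-2\le C\sqrt r.
$$
Let $A(z)=\int_{\mu>0}\mu e^{\mu z}\,d\nu$ and $g=A/G$. For $z\ge0$ we have $0\le A-G'\le\int|\mu|\,d\nu\le Cr^{1/4}$. Thus, on $I=[y-w,y+w]$,
$$
0\le g-d\le Ce^{-y^2/16}.
$$
On $I$ we also have $|(\log G)'|\le1/w$, so $G\le e\,G(y)$. By Cauchy–Schwarz, $A(y+u)A(y-u)\ge A(y)^2$. Therefore, for $0\le u\le w$,
$$
(g^2\varphi)(y+u)+(g^2\varphi)(y-u)\ge2g(y+u)g(y-u)\varphi(y)e^{-u^2/2}\ge c\,d(y)^2\varphi(y).
$$
Integrate over $u$, and use $\varphi\le y^{1/10}\varphi(y)$ on $I$. This gives
$$
cw\,d(y)^2\varphi(y)\le\int_Ig^2\varphi\le2r+Cw\,y^{1/10}e^{-y^2/8}\varphi(y).
$$
Since $d(y)^2\ge y^{-4}$, the last term can be absorbed on the left. This proves (13).

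*Step 2.* With $Z=1+|z|$ and $\omega(v)=\min(v^2,v^{-2})$, the integrand in $D'$ is
$$
H(z)=Z^2\min\{1,(Z^{a-1}d)^4\}=Z^{2a}d^2\,\omega(Z^{a-1}|d|).
$$
We claim that, for $\tau\ge y_0$,
$$
\int_\tau^{2\tau}H\varphi\le C\,\frac{r\tau^{2a}}{\log\tau}.\tag{14}
$$
On $[\tau,2\tau]$ we have $H\le C\tau^{2a}d^2\omega(\tau^{a-1}|d|)$. We divide this interval into three parts.

- Where $d<0$, (12) bounds the contribution by $C\tau^{2a}r\bar\Phi(\tau)$.
- Where $0\le d<\tau^{-2}$ or $d>\tau^{1/2}$, we have $\omega\le1/\tau$. The contribution is at most $C\tau^{2a}r/\tau$.
- The rest splits into intervals on which $2^i\le\tau^{a-1}d<2^{i+1}$, for $i\in\mathbb Z$. Let $y$ be the left endpoint of such an interval. By (13) and $\bar\Phi(y)\le\varphi(y)/y$, its contribution is at most
$$
C\tau^{2a}4^{-|i|}d(y)^2\bar\Phi(y)\le C4^{-|i|}\,r\tau^{2a}/\log\tau.
$$

Summing proves (14). The same bound holds on $[-2\tau,-\tau]$, because $-d(-z)$ has the same form as $d$.

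Now put $t=\sqrt\ell$ and sum (14) over $\tau=2^jy_0\le t$, $j\ge0$. Use $H\le Cd^2$ for $|z|\le y_0$, and $H\le Z^2$ for $|z|>t$. We get
$$
\int H\varphi\le Cr\,\ell^a/\log\ell+Ct\rho.
$$
Averaging over the other coordinates and over $k$ gives $D'\le C\rho\,\ell^a/\log\ell$. Lemma 2 yields the upper bound.

*Step 3.* For the lower bound, give each coordinate a prior with atoms at $0$ and at $\mu=\frac t2(1+1/\log t)$. The posterior mean $\eta$ is $\mu$ times a logistic function of slope $\mu$. Choose the weights so that $\eta(t)=x_t$. Then, for large $t$,
$$
\eta(t+u)\le\min\{\mu,\;2x_te^{\mu u}\}.
$$
The two terms are equal at some $u_0\le4(\log t)/t$. Using $\varphi(t+u)\le\varphi(t)e^{-tu}$ and $2\mu-t=t/\log t$, and splitting the integral at $u_0$, we obtain
$$
x_t^2\bar\Phi(t)\le\rho=E\eta(z)^2\le4x_t^2\varphi(t)\,e^{tu_0/\log t}\,\frac{1+\log t}t\le Cx_t^2\bar\Phi(t)\log t.
$$
Hence $\ell\sim t^2$. By Lemma 1,
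$$
R(T_mP,0)\ge\bar\Phi(t)h_m(x_t,t)^2\ge c\,\ell^a\rho/\log\ell.\qquad∎
$$

### B. Proof of Theorem 4

If $P$ is affine, then $d_k$ is normal, so $Ed_k^4\le3(Ed_k^2)^2$. Cauchy–Schwarz gives $D\le CR(P)$, and Lemma 2 applies.

Now let $P$ be coordinatewise in $U$. Put $\xi=U^{\mathsf T}(Y-\theta)$, $\mu=U^{\mathsf T}\theta$, and $\delta_i=\eta_i(\mu_i+\xi_i)-\mu_i$, so that $d=U\delta$. The pairs $(\xi_i,\delta_i)$ are independent. We first prove that
$$
ND\le C\sum_iE\left[\delta_i^2+\min\{(\kappa|\xi_i|)^{2a}\delta_i^2,\;\xi_i^2\}\right].\tag{15}
$$

Let $B_i$ be the event $\xi_i^2<(\kappa|\xi_i|)^{2a}\delta_i^2$. Split the noise by setting
$$
v_i'=\xi_i\mathbf 1_{B_i}-E\xi_i\mathbf 1_{B_i},\qquad v_i=\xi_i-v_i',\qquad V=Uv,\qquad V'=Uv'.
$$
The $v_i$ are independent and centered, and $|v_i|\le1+|\xi_i|\mathbf 1_{B_i^c}$. By the Marcinkiewicz–Zygmund inequality, each fixed moment of $\sum\alpha_iv_i$ is bounded by an absolute constant whenever $\sum\alpha_i^2\le1$.

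Let $F(x)=(1+x^2)^a$. Distinguishing whether $|V_k'|\ge1+|V_k|$ gives
$$
\min\{Z_k^{2a}d_k^2,Z_k^2\}\le4V_k'^2+64F(V_k)d_k^2.
$$
By orthogonality, $\sum_kEV_k'^2\le\sum_iE\xi_i^2\mathbf 1_{B_i}$, as required for (15).

For the other term, fix $k$ and write $u_i=u_{ki}$ and $\tilde\delta_i=\delta_i-E\delta_i$. Then
$$
EF(V_k)d_k^2\le C(Ed_k)^2+2\sum_{i,j}u_iu_j\,E[F(V_k)\tilde\delta_i\tilde\delta_j].
$$
For $i\ne j$, put $X=V_k-u_iv_i-u_jv_j$. By independence and centering, $F(V_k)$ may be replaced in the expectation by
$$
\Delta=F(V_k)-F(X+u_iv_i)-F(X+u_jv_j)+F(X).
$$
Since $|F''(x)|\le C(1+x^2)$, we have $\|\Delta\|_2\le C|u_iu_j|$. By Cauchy–Schwarz, the off-diagonal terms total at most
$$
C\Big(\sum_iu_i^2\|\delta_i\|_2\Big)^2\le C\sum_iu_i^2E\delta_i^2.
$$
For $i=j$, use $F(V_k)\le CF(V_k-u_iv_i)+C(\kappa|v_i|)^{2a}$ and independence. This gives
$$
EF(V_k)\tilde\delta_i^2\le CE\left[\delta_i^2+(\kappa|\xi_i|)^{2a}\delta_i^2\mathbf 1_{B_i^c}\right].
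$$
Sum over $k$, using $\sum_ku_{ki}^2=1$ and $\sum_k(Ed_k)^2\le\sum_iE\delta_i^2$. This proves (15).

The minimum in (15) is at most $(2\kappa^2\ell)^a\delta_i^2+\xi_i^2\mathbf 1\{\xi_i^2>2\ell\}$, and the last term has expectation at most $C\rho$. With Lemma 2, this proves the upper bound in i).

For hard thresholding at $\tau_i$, it suffices to bound the expected minimum in (15) by $CE\delta_i^2$. When the coefficient is kept, $\xi_i^2=\delta_i^2$. When it is removed, $|\delta_i|=|\mu_i|$ and $|\xi_i|\le\tau_i+|\mu_i|$, and there are three cases.

- If $|\mu_i|\ge\tau_i$, then $\xi_i^2\le4\delta_i^2$.
- If $|\mu_i|<\tau_i\le1$, then $|\xi_i|^{2a}\le16$.
- If $|\mu_i|<\tau_i$ and $\tau_i>1$, removal has probability at least $\Pr(0<z<1)>1/3$. Hence $E|\xi_i|^{2a}\mu_i^2\le3\mu_i^2\le9E\delta_i^2$.

This proves ii).

It remains to show that the order in i) is attained. Let $U$ consist of normalized $b\times b$ Hadamard blocks, so that $\kappa=b^{-1/2}$. Let $\theta=0$ and $\kappa t\to\infty$, and take $\eta_i(\xi)=\kappa^{-1}x_{\kappa t}\mathbf 1\{|\xi|>t\}$. With $\alpha=2\bar\Phi(t)$, we have $\rho=b\alpha x_{\kappa t}^2$. Since eventually $b\le t^2$, it follows that $\ell\sim t^2$ and $b\alpha\to0$.

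With probability at least $b\alpha/2$, exactly one $|\xi_i|$ in the block of $k$ exceeds $t$. On this event $|P_k|=x_{\kappa t}$. By the sign symmetry of the other $\xi_j$, we also have $|z_k|\ge\kappa t$ with conditional probability at least $1/2$. Lemma 1 now gives
$$
R(T_mP,0)\ge\tfrac14b\alpha\,h_m(x_{\kappa t},\kappa t)^2\ge c\,(\kappa^2\ell)^a\rho.\qquad∎
$$
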